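# Online Sorting and TSP in Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *online TSP*, $n$ points of a metric space arrive one at a time, and each is written for good into a free cell of an array of length $n$. The cost is the length of the resulting path. On the line, this is *online sorting*. The optimal competitive ratio is $\Theta(\sqrt n)$ on the line and $\Theta(\log n)$ on the uniform metric. Bercea *et al.* [ESA 2026] showed that these spaces also behave differently under *learned predictions*, and asked which parameter of a metric space accounts for the difference.

We answer with two packing profiles, which count the points that fit on a short path lying far from another point. In every metric space, they determine the optimal deterministic competitive ratio up to a factor $O(\log\log n)$, and up to a constant when the ratio is polynomial in $n$. When the optimal cost is known, they also determine the consistency–robustness tradeoff of every metric space. This holds up to constants for polynomial consistency, and up to a further factor $O(\log n)$ in the robustness for consistency $\Omega(\log n)$. Finally, knowing the optimal cost can help polynomially, although it does not on the whole line. On a Cantor set, robustness $O(\sqrt n)$ allows consistency $O(\log^2 n)$ with this knowledge and only $\Theta(n^{1/4})$ without it.

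**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** Online sorting, online TSP, learned predictions, aspect ratio, Assouad dimension

## 1 Introduction

Fix a metric space $(M,d)$. An algorithm for online TSP receives $x_1,\dots,x_n\in M$ in order, and must assign $x_t$ to an empty cell of $A[1\ldots n]$ before seeing $x_{t+1}$. It pays $\sum_{i<n}d(A[i],A[i+1])$. Its competitive ratio is measured against $c_{\rm opt}$, the length of a shortest path through the input. In the model of Bercea *et al.* [6], each $x_t$ comes with a predicted cell $\hat i_t$. The predictions form a permutation, and following them costs $\hat c$. An algorithm is *$\alpha$-consistent* if it always pays at most $\alpha\hat c$, and *$r$-robust* if it always pays at most $r\,c_{\rm opt}$. For randomized algorithms we use expected cost against an oblivious adversary.

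Two kinds of spaces are understood. The optimal ratio is $\Theta(\sqrt n)$ on the line [2, 3], and no space is harder [7]. The tradeoff on the line is $\alpha r=\Theta(n)$ for $\sqrt n\le r\le n$, whether $c_{\rm opt}$ is known [6] or not [11]. On the uniform metric, the ratio is $\Theta(\log n)$ [3], and this robustness is compatible with constant consistency [6].

These results leave most other spaces unresolved, including the integers $\{0,\dots,\Delta\}$. Bercea *et al.* asked for a parametrization of metric spaces that explains the two behaviors. We give one that applies to all metric spaces, with and without predictions.

### 1.1 Our Results

Throughout, $|M|\ge2$, $n\ge4$, and logarithms are binary. Hidden constants do not depend on $M$ unless stated. Algorithms may depend on $M$, which is unavoidable [7, Theorem 3 of the arXiv version], and we do not restrict running time.

For a finite $T\subseteq M$, let $L(T)$ be the length of a shortest path through $T$. Let ${\rm sep}(T)$ be the least distance between distinct points of $T$. A *witness* is a pair $(T,z)$ with $z\in M$, $|T|\ge2$ and $d(z,T)\ge L(T)$. The *profiles* of $M$ are

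$$\nu(s)=\max\{|T|-1: d(z,T)\le s\cdot{\rm sep}(T)\},\qquad \pi(s)=\max\{|T|-1: L(T)\le s\cdot{\rm sep}(T)\},$$

where the maxima range over witnesses and $\max\emptyset=0$. Both are non-decreasing, and $\nu(s)\le\pi(s)\le s$. For $s\ge1$, both equal $\lfloor s\rfloor$ on the line, and both equal $1$ on a uniform metric with at least three points.

Let $\kappa$ be the largest integer $k\ge1$ with $\pi(n/k)\ge k$, or $1$ if there is none. Define

$$\Phi=\kappa+\max_{2\le s\le\sqrt n}\ \nu(s)\,\frac{\log n}{\log s}.$$

▶ **Theorem 1.** *For every metric space, the optimal deterministic and randomized competitive ratios $\rho$ and $\rho_{\rm rand}$ of online TSP without predictions satisfy*

$$\Omega(\Phi)\le\rho\le O\Big(\Phi\cdot\log\Big(2+\frac{\log n}{\log2\Phi}\Big)\Big),\qquad \Omega(\kappa)\le\rho_{\rm rand}\le\rho\le O\Big(\kappa\cdot\frac{\log n}{\log2\kappa}\Big).$$

*If $c_{\rm opt}$ is known, the same holds with $\nu$ in place of $\pi$ in the definition of $\kappa$.*

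Thus $\Phi$ always gives $\rho$ within a factor $O(\log\log n)$. If $\rho\ge n^\varepsilon$, both ratios are $\Theta_\varepsilon(\kappa)$. The theorem recovers the deterministic bounds $\Theta(\sqrt n)$ and $\Theta(\log n)$, and it settles many cases in between.

▶ **Corollary 2.**

1. *If $M$ has aspect ratio at most $\Delta$, then $\rho=O(\Delta\log n/\log2\Delta)$. This is tight for online sorting of the integers $\{0,\dots,\Delta\}$, for all $2\le\Delta\le\sqrt n$.*
2. *For a fixed $M\subseteq\mathbb R$ of Assouad dimension $\gamma$, both $\rho$ and $\rho_{\rm rand}$ are $n^{\gamma/(1+\gamma)+o(1)}$.*

The lower bound $\Omega(\Phi)$ does not extend to randomized algorithms. For each $n$, Appendix B gives a three-point space with $\rho=\Omega(\log n/\log\log n)$ and $\rho_{\rm rand}=O(1)$.

We next add predictions, first assuming as in [6] that $c_{\rm opt}$ is known. Let $\rho^\circ$ be the optimal ratio without predictions under this assumption. The following theorem holds for deterministic and for randomized algorithms, each with its own $\rho^\circ$.

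▶ **Theorem 3.** *Let $M$ be any metric space, let $\alpha\ge1$, and suppose $c_{\rm opt}$ is known.*

1. *Every $\alpha$-consistent algorithm has robustness $\Omega\big(\rho^\circ+\nu(\frac{n}{25\alpha})\big)$.*
2. *If $h\ge1$ is an integer, $r\ge\rho^\circ+h\,\nu(n/\alpha)$ and $\alpha\ge h\,(n/r)^{1/h}$, then there is an $O(\alpha)$-consistent, $O(r)$-robust algorithm.*

For $\alpha\ge n^\varepsilon$ we can take $h$ constant, and the two parts match up to constant factors in both $\alpha$ and $r$. For $\alpha\ge2\lceil\log n\rceil$ we can take $h=\lceil\log n\rceil$, losing a factor $O(\log n)$ in $r$. The case $h=1$ gives the general upper bound of [6]. The constant consistency achieved in [6] for the uniform metric is not implied.

Olson [11] showed that the worst-case tradeoff does not require knowing $c_{\rm opt}$. In a fixed space the situation is different. Call $M$ *self-similar* if every ball of positive radius contains a rescaled copy of every finite subset of $M$.

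▶ **Theorem 4.** *Let $M$ be self-similar and $s\ge1$. Every algorithm that is not told $c_{\rm opt}$, randomized or not, has consistency $\Omega(\nu(s))$ or robustness $\Omega(n/s)$.*

Theorem 3 says roughly that $r\approx\nu(n/\alpha)$, whereas Theorem 4 says that $\alpha\gtrsim\nu(n/r)$. The two agree on the line because $\nu$ is linear there. They separate on the Cantor set $C_\gamma=\{(1-\theta)\sum_{i\ge0}b_i\theta^i:b_i\in\{0,1\}\}$, where $\theta=2^{-1/\gamma}$ and $\gamma<1$.

▶ **Corollary 5.** *Fix $0<\gamma\le1$ and $\varepsilon>0$, and let $n^{\gamma/(1+\gamma)}\le r\le n$. For online sorting on $C_\gamma$, the best consistency of an $O(r)$-robust algorithm is*

- *$\Theta(n/r^{1/\gamma})$ if $c_{\rm opt}$ is known and $r\le n^{\gamma-\varepsilon}$;*
- *$\Theta((n/r)^\gamma)$ if $c_{\rm opt}$ is unknown.*

*Constants depend on $\gamma$ and $\varepsilon$. For $\gamma=1/2$ and $r=\sqrt n$, the best consistency is $O(\log^2n)$ with knowledge of $c_{\rm opt}$ and $\Theta(n^{1/4})$ without.*

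**Our Techniques.** To store repeated copies of $T$ cheaply, an algorithm needs empty cells next to many points of $T$, and copies of $z$ make these cells expensive. This dilemma is familiar [2, 3, 6, 7]. We show that an adaptive adversary can restage it inside a single surviving gap, $\Omega(\log n/\log s)$ times.

The algorithm for Theorem 1 passes intervals of empty cells down a hierarchy of nets with doubly exponential scales. Finer net points receive shorter intervals, so taking an interval back is rarely necessary. New intervals are created only when no unassigned one is left, which keeps restarts cheap.

The algorithm for Theorem 3 treats predicted blocks that start with nearby points as interchangeable, and opens only one of them at a time. The number of gaps then depends on the geometry of $M$, however many gaps the predictions create.

### 1.2 Related Work

Online sorting is due to Aamand *et al.* [2], and its metric version to Abrahamsen *et al.* [3]. We borrow several ideas from this line of work. Lemmas 6 and 7 adapt the arguments of [2, 3, 6], using a far point as Bertram [7] does. Online nets with doubling are also from [7]. Taking space from a large gap, and filling one gap from both ends, appear in [3] for the uniform metric. The switch to a robust algorithm in Section 4 follows [6]. The upper bound for unknown $c_{\rm opt}$ in Corollary 5 is Olson's reduction [11] applied to Theorem 1.

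With extra cells, polylogarithmic ratios are possible [1, 4, 5]. Azar, Panigrahi and Vardi [4, 5] obtain them from labelled trees over the array. Our hierarchies are related to theirs, but cannot leave cells unused. Their deterministic lower bound in [5] accumulates gaps over growing scales and separates known from unknown $c_{\rm opt}$ in that model. Theorem 4 uses the same principle. Stochastic and random-order inputs are treated in [9, 10, 12].

**Organization.** Section 2 contains the lower bounds of Theorems 1 and 3, and Sections 3 and 4 the algorithms. Section 5 proves Theorem 4, and Section 6 lists open problems. The corollaries are derived in Appendix A.

## 2 Lower Bounds for Online TSP in a Fixed Metric Space

A *gap* is a maximal interval of empty cells, and its *guards* are the elements next to it. A point is *exposed* if one of its copies is a guard. A *round* of $T$ presents every point of $T$ once.

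For a witness $(T,z)$, write $k=|T|$, $\delta={\rm sep}(T)$ and $R=d(z,T)$. Then $(k-1)\delta\le L(T)\le R$ and $L(T\cup\{z\})\le3R$. If the witness counts towards $\nu(s)$ or $\pi(s)$, then $k\le s+1\le 2s$.

▶ **Lemma 6.** *Suppose the array contains only points at distance at least $\delta$ from $T$, and $q$ rounds of $T$ are presented. If the expected number of exposed points of $T$ is below $k/4$ after each round, then the adjacent pairs completed in these rounds have expected cost at least $qk\delta/4$.*

**Proof.** Let $x\in T$ be exposed neither just before nor just after some round. Consider a cell adjacent to the copy of $x$ placed in that round. This cell is occupied when the round ends. If it was occupied before the round, its content was exposed then, and so is not $x$. Otherwise it holds another point from the same round. Either way the pair costs at least $\delta$.

In expectation, each round has at least $k/2$ such points $x$, and a pair is counted at most twice. ◀

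▶ **Lemma 7.** *Let $s\ge1$. Every randomized algorithm, even if told $c_{\rm opt}$, has consistency at least $n/(24s)$ or robustness at least $\nu(s)/12$. If it is not told $c_{\rm opt}$, the same holds with $\pi(s)$.*

**Proof.** Consistency is at least $1$, so assume $n\ge8s$ and $\nu(s)\ge1$. Take a witness attaining $\nu(s)$ and let $q=\lfloor(n-1)/k\rfloor$, so that $qk\ge n/2$. For $1\le i\le q$, the input $X_i$ consists of $z$, then $i$ rounds of $T$, then copies of $z$. These inputs share the same $c_{\rm opt}\le3R$. Give all of them one prediction sequence that is optimal for $X_q$.

Suppose the expected number of exposed points of $T$ is at least $k/4$ after some round $i$. Then $X_i$ has expected cost at least $kR/4$, so the robustness is at least $k/12$. Otherwise, by Lemma 6, $X_q$ has expected cost at least $n\delta/8\ge nR/(8s)$, while $\hat c\le3R$.

For $\pi(s)$, omit the initial $z$. In the second case, use the input with $q$ rounds padded by a point of $T$, and choose the predictions to be optimal for it. This input has $\hat c=L(T)\le s\delta$. ◀

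Taking $s=n/(25\alpha)$ gives the term $\nu$ in Theorem 3(1). The term $\rho^\circ$ follows by supplying the predictions $\hat i_t=t$.

An algorithm that ignores predictions has consistency and robustness at most its competitive ratio. So $s=n/\kappa$ gives $\rho_{\rm rand}=\Omega(\kappa)$. The next lemma completes the lower bounds of Theorem 1.

▶ **Lemma 8.** *For $2\le s\le\sqrt n$, every deterministic algorithm without predictions has competitive ratio $\Omega(\nu(s)\log n/\log s)$, even if told $c_{\rm opt}$.*

**Proof.** If $s>n^{1/40}$, apply Lemma 7 and note that $\nu(s)\le s\le n/s$. So let $s\le n^{1/40}$, and take a witness attaining $\nu(s)\ge1$. The adversary uses only $T\cup\{z\}$ and first presents each of these points once. This fixes $c_{\rm opt}\le3R$ and leaves a gap of size at least $n/(60s^2)$.

Read the occupied cells from left to right. Let $Y$ count consecutive unequal pairs, and let $Z$ count consecutive pairs containing exactly one $z$. Neither count ever decreases, and the final cost is at least half of $\Psi=\delta Y+RZ$.

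Given a gap $G$ of size $w\ge60s^2$, the following phase raises $\Psi$ by at least $kR/2$ and leaves a gap of size at least $w/(60s^2)$.

*Step 1.* Repeat a point of $T$ until it lands in $G$. Let $G'$ be the larger remaining part of $G$. Then $|G'|\ge w/3$, and one end of $G'$ is guarded by a point of $T$. Call a gap *large* if it lies in $G'$ and has size at least $w'=w/(20s^2)\ge3$.

*Step 2.* While some point of $T$ guards no large gap, present such a point. Stop early once $\lceil ks\rceil\le2s^2$ elements have landed in large gaps. Each such landing raises $Y$. It lowers the total size of the large gaps by at most $2w'+1\le3w'$. Since $6s^2w'<w/3$, a large gap always remains. If we stop early, $\Psi$ has grown by at least $ks\delta\ge kR$, and the phase ends.

*Step 3.* Otherwise every point of $T$ guards a large gap. All gaps in $G'$ have two guards in $T$, except possibly the one at its far end. Hence at least $(k-1)/2$ large gaps have two guards in $T$. Present $z$ until each of them has received a copy. This raises $Z$ by at least $k-1\ge k/2$. The last of these gaps has received just one element, so a gap of size at least $(w'-1)/2\ge w'/3$ remains.

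Since $60s^2\le s^8$, we can run at least $\frac{\log n}{8\log s}-2=\Omega(\log n/\log s)$ phases. The input is then padded with $z$. ◀

## 3 Online TSP without Predictions

This section proves the upper bounds of Theorem 1. Both of our algorithms rely on the following two facts.

▶ **Lemma 9 (Packing).** *Let $S\subseteq M$ be finite with diameter $D>0$. If $U\subseteq S$ has pairwise distances at least $\delta$ and $L(U)\le\Lambda$, then*

$$|U|\le(1+4\Lambda/D)\big(1+\min\{\nu(D/\delta),\pi(\Lambda/\delta)\}\big).$$

**Proof.** Split a shortest path through $U$ into at most $1+4\Lambda/D$ groups $T$, each with $L(T)\le\min\{\Lambda,D/4\}$. The distances from $T$ to the two ends of a diameter of $S$ sum to at least $3D/4$. So one end $z$ satisfies $L(T)\le d(z,T)\le D$. If $|T|\ge2$, then $(T,z)$ is a witness that counts towards both $\nu(D/\delta)$ and $\pi(\Lambda/\delta)$. ◀

▶ **Observation 10 (Relabelling).** *Give every cell a label in $M$, and define the cost of the labelling as for an array. Changing the labels of an interval from a common value $p$ to a common value $y$ raises the cost by at most $2d(p,y)$.*

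This holds by the triangle inequality, since only two adjacent pairs change their distance.

**Parameters.** Every algorithm is $n$-competitive, so assume $n\ge2^{16}$. Let $s_j=n^{2^{-j}}$, so that $s_{j+1}=\sqrt{s_j}$ and $\log n=2^j\log s_j$. Let $J$ be the largest $j\ge2$ with $s_j\ge256$ and $\nu(s_j)\ge1$, or $J=1$ if there is none. Set

$$a_1=\kappa+1,\qquad a_j=1+\nu(s_j)\quad(2\le j\le J),\qquad W=\sum_{j=1}^J2^ja_j.$$

By the definition of $\kappa$, we have $1+\pi(n/a_1)\le a_1$. We give an $O(W)$-competitive algorithm.

**Epochs and Centers.** As long as all elements are equal, the array is filled from the left. After that, let $D$ and $\Lambda$ be the diameter and the shortest path length of $\{x_1,\dots,x_t\}$, each rounded up to a power of two. An *epoch* is a maximal time interval in which both are constant. Note that $D\le\Lambda<2c_{\rm opt}$.

An epoch starts with no *centers* and with two *poles* $u,v$, which are input points with $d(u,v)>D/2$. Let $\delta=a_1\Lambda/n$. If some center is at distance less than $\delta$ from $x_t$, it *represents* $x_t$. Otherwise $x_t$ becomes a center and represents itself. A center and a pole are different objects even if they are the same point.

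The *level* of a new center is the largest $j\in\{2,\dots,J\}$ such that it is at distance at least $D/s_j$ from all existing centers of level $j$. If there is no such $j$, its level is $1$. The *parent* of a center of level $j<J$ is a center of level $j+1$ within distance $D/s_{j+1}$, which exists by maximality. The parent of a center of level $J$ is the nearer pole.

Let $D^*$ denote the diameter of the whole input.

▷ **Claim 11.** In every epoch:

1. A center of level $j$ is within distance $256D/\sqrt{s_j}$ of its parent.
2. There are at most $Q_j:=9a_j\Lambda/D$ centers of level $j$.
3. There are at most $N(\Lambda):=a_1(1+4\Lambda/D^*)$ centers in total.

Proof. Part 1 is immediate unless $j=J$ and $s_{J+1}\ge256$. In that case $\nu(s_{J+1})=0$. Suppose a center were farther than $D/s_{J+1}$ from both poles. These three points would have pairwise distances in $[D/s_{J+1},D]$. Their closest pair and the third point would form a witness for $\nu(s_{J+1})\ge1$, a contradiction.

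Centers of level $j\ge2$ are $D/s_j$ apart, and all centers are $\delta$ apart. Part 2 follows from Lemma 9 with $S$ the current input, whose diameter is in $(D/2,D]$. Part 3 follows with $S$ the whole input. ◁

**Placing an Element.** The empty cells are partitioned into intervals called *pieces*, and initially there is one. Each center holds at most one piece. The two poles jointly hold at most one, called the *pool*. All other pieces are *free*. A piece disappears when it runs out of cells, and all pieces become free when an epoch starts.

Let $m=n-t+1$ be the number of empty cells, and let $y$ represent $x_t$. If $y$ holds no piece, we call Supply$(y)$. We then place $x_t$ in the leftmost cell of the piece of $y$. For a center $y$ of level $j$ with parent $p$, Supply$(y)$ works as follows.

1. If there is a free piece, $y$ *takes* it and the call ends.
2. If $p$ is a center without a piece, call Supply$(p)$. If $p$ is a pole and there is no pool, find a center, of some level $i$, whose piece has at least $m\,s_i^{-1/8}/Q_i$ cells. *Reclaim* this piece, making it the pool.
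3. *Cut* $\lceil m\,s_j^{-1/4}/Q_j\rceil$ cells from the piece of $p$ and give them to $y$ as a new piece. If fewer cells remain, cut all of them. The cut is made at the right end if $p$ is the pole $v$, and at the left end otherwise.

The piece sought in step 2 exists. At that moment all $m$ empty cells are held by centers, at most $Q_i$ of which have level $i$, and $\sum_is_i^{-1/8}\le\frac12+\frac14+\frac1{16}+\dots<1$.

The number of pieces grows only by cuts, which happen only when no piece is free. Since $\Lambda$ never decreases, there are always at most $N(\Lambda)+1$ pieces.

**Analysis.** Initially label all cells $x_1$. When a center obtains a piece, relabel the piece with that center. When a cell is filled, relabel it with its element. When a piece becomes the pool, label by $v$ the suffix that children of $v$ will cut from it in this epoch, and label the rest by $u$. This use of hindsight affects only the analysis.

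The final labelling is the output array. By Observation 10:

- a placement costs at most $2\delta$, for a total of at most $4a_1c_{\rm opt}$;
- a take or a reclaim costs at most $4D$;
- a cut for a center of level $j$ costs at most $w_j:=512D/\sqrt{s_j}$.

Note that $w_{j-1}\le w_j/2$ and $\sum_jw_j=O(D)$. An *event* is a take, a reclaim, or a piece that remains at the end of an epoch. Its *weight* is the value $D$ of that epoch.

▶ **Lemma 12.** *The total weight of all events is $O(Wc_{\rm opt})$.*

**Proof.** An epoch has at most $N(\Lambda)+1$ takes. The same bound applies to reclaims of taken pieces, and to remaining pieces. For fixed $\Lambda$, the values of $D$ are distinct powers of two, each at most $\min\{\Lambda,2D^*\}$. Therefore

$$\sum_{\rm epochs}(N(\Lambda)+1)D\le\sum_\Lambda\Big(2a_1+\frac{4a_1\Lambda}{D^*}\Big)\cdot2\min\{\Lambda,2D^*\}\le\sum_\Lambda20a_1\Lambda\le80a_1c_{\rm opt}.$$

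It remains to bound reclaims of pieces that their holders obtained by a cut. Index the time steps by their values of $m$. Suppose a piece is cut for level $j$ at step $m'$ and reclaimed at step $m<m'$. It loses at least one cell during step $m'$, so afterwards it has fewer than $m's_j^{-1/4}/Q_j$ cells. The reclaiming rule then gives $m'>qm$, where $q=s_j^{1/8}$. Hence

$$\sum_{\mu=m+1}^{m'}\frac1\mu\ge\ln\frac{qm+1}{m+1}\ge\ln\frac{q+1}2\ge\frac{\ln s_j}{16}.$$

We can thus pay for the event by charging $16D/(\mu\ln s_j)$ to every step $\mu$ at whose end the center holds the piece. At most $Q_j$ pieces of level $j$ charge any one step, and $Q_jD\le18a_jc_{\rm opt}$. Summing over $\mu\le n$, level $j$ contributes $O(a_jc_{\rm opt}\log n/\log s_j)=O(2^ja_jc_{\rm opt})$. ◀

▶ **Lemma 13.** *The total cost of all cuts is $O(Wc_{\rm opt})$.*

**Proof.** Call a cut *full* if it has the requested size, and *short* otherwise. A short cut exhausts the piece it is made from. So the short cuts form chains of decreasing levels, each starting from its own take, reclaim or full cut. Since the $w_j$ decay geometrically, short cuts cost at most as much as the full cuts, plus $O(D)$ per event.

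Call a full cut *wasted* if one of its cells later belongs to a piece that is reclaimed in the same epoch or remains at its end. Charge the cut to a first such event.

We claim that an event with piece $P$ is charged by at most one cut per level. Pieces are never merged, so every earlier cut that meets $P$ contains $P$. Within an epoch, a cell can be cut twice for the same level only if it is reclaimed in between. In that case the first of the two cuts charges an earlier event. This proves the claim, so wasted cuts cost $O(D)$ per event.

The remaining full cuts of level $j$ are pairwise disjoint over the whole run, because their cells are filled before they can be cut for level $j$ again. Spread the cost of such a cut, made at step $m'$, evenly over its cells. A cell filled at step $\mu\le m'$ receives at most

$$\frac{w_jQ_js_j^{1/4}}{m'}=O\Big(\frac{a_jc_{\rm opt}}{s_j^{1/4}\,\mu}\Big).$$

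The sum over $\mu$ is $O(a_jc_{\rm opt}s_j^{-1/4}\log n)=O(2^ja_jc_{\rm opt})$. Lemma 12 finishes the proof. ◀

**Proof of Theorem 1.** The two lemmas give

$$\rho=O(W)=O\Big(\kappa+\sum_{j=2}^J\nu(s_j)\frac{\log n}{\log s_j}\Big).$$

Since $\kappa\le\sqrt n$, we have $s_j\le n/a_1$ for $j\ge2$, and so $\nu(s_j)\le\min\{s_j,\kappa\}$. The quantities $\min\{s_j,\kappa\}/\log s_j$ decay geometrically as $s_j$ moves away from $\kappa$ in either direction. This gives $\rho=O(\kappa\log n/\log2\kappa)$.

For the other bound, each summand is at most $\Phi$. If $\Phi<\log^2n$, use $J\le\log\log n$. Otherwise, the summands with $s_j<\sqrt\Phi$ total at most $2\sqrt\Phi\log n\le2\Phi$, and only $O(\log(2+\log n/\log2\Phi))$ summands are left.

If $c_{\rm opt}$ is known, fix $\Lambda$ to be $c_{\rm opt}$ rounded up to a power of two. The profile $\pi$ entered the analysis only in counting centers that are $\delta$ apart. Lemma 9 gives the same counts from $1+\nu(n/a_1)\le a_1$, because now $D^*/\delta\le n/a_1$. ◀

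## 4 Online TSP with Predictions

We now prove Theorem 3(2). Let $\mathcal B$ be an algorithm without predictions whose ratio is at most $2\rho^\circ$. If $\alpha\ge r$, we run $\mathcal B$. If $r\ge n$, we follow the predictions. So assume $\alpha<r<n$ and $c_{\rm opt}>0$. Set

$$b=\lceil(n/r)^{1/h}\rceil\ge2,\qquad\delta=\alpha c_{\rm opt}/n.$$

Then $hb\le2\alpha<2r$. Centers and representatives are chosen as in Section 3 with this $\delta$, but without epochs or levels. By Lemma 9, the number $N$ of centers satisfies

$$N D^*\le5\big(1+\nu(n/\alpha)\big)c_{\rm opt}.\tag{1}$$

Let $\hat c(t)$ be the cost of the predicted array for $x_1,\dots,x_t$ with its empty cells deleted. It is non-decreasing in $t$. The *first phase* handles those $x_t$ for which $\alpha\hat c(t)\le r\,c_{\rm opt}$, and the *second phase* handles the rest.

**First Phase.** For $0\le i\le h$, an *$i$-block* is a set of cells $\{ab^i+1,\dots,(a+1)b^i\}\subseteq[n]$ with $a$ an integer. Under inclusion, the blocks form a forest of complete $b$-ary trees with at most $2n$ nodes. The roots partition $[n]$, and there are at most $n/b^h+hb\le3r$ of them.

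A block $B$ becomes *active* when a predicted index first falls in it. Its *type* is the center representing the corresponding element.

The algorithm lazily assigns to some active blocks $B$ an *image* $\varphi(B)$, which is a block of the same size. When $x_t$ arrives, it *realizes* the $0$-block $\{\hat i_t\}$ and stores $x_t$ in its image. An $i$-block $B$ is realized as follows.

1. If $B$ is a root, set $\varphi(B)=B$ and stop. Otherwise let $y$ be the type of the parent of $B$.
2. Look for a realized $(i+1)$-block $B'$ of type $y$ such that some child of $\varphi(B')$ is not yet an image. If there is none, choose an active, unrealized $(i+1)$-block $B'$ of type $y$ and realize it.
3. Let $\varphi(B)$ be the leftmost child of $\varphi(B')$ that is not yet an image.

▷ **Claim 14.** The procedure is well defined and causes no collisions. The array always has at most $3r+hN$ gaps.

Proof. Suppose there are $g$ active $(i+1)$-blocks of type $y$. If step 2 fails, all of them are realized and all $gb$ children of their images are in use. Each of these children is the image of a different $i$-block whose parent has type $y$. There are only $gb$ such $i$-blocks, and the unrealized block $B$ is one of them. This is a contradiction. Images are distinct by construction, so there are no collisions.

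The parent of an image is also an image. Hence the empty cells are exactly those in unrealized roots or in unused children of images. For each of the $hN$ choices of a type and a size greater than one, at most one image has unused children, and these children form an interval. ◁

▶ **Lemma 15.** *If the first phase places $x_1,\dots,x_t$, the adjacent pairs among these elements cost at most $5\alpha\hat c(t)+12\alpha c_{\rm opt}$.*

**Proof.** Concatenate the realized roots and label each with its type. The elements that activated them form a subsequence of the predicted array. So this labelling costs at most $\hat c(t)+2n\delta$.

Now replay the realizations of the other blocks. When a block $B$ with parent $P$ is realized, all of $\varphi(B)$ carries the type of $B'$, which is the type of $P$. Relabel it with the type of $B$.

The elements that activated $B$ and $P$ were both predicted into $P$. So this change costs at most $2(\hat c_P+2\delta)$, where $\hat c_P$ is the part of $\hat c(t)$ incurred inside $P$. Every $P$ has $b$ children, and the values $\hat c_P$ for blocks of one size sum to at most $\hat c(t)$. All these changes together cost at most $2hb\,\hat c(t)+8n\delta$.

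Each occupied cell is now labelled by the representative of its element. Replacing these labels by the elements costs at most $2n\delta$, and deleting the empty cells does not raise the cost. The total is at most $(1+2hb)\hat c(t)+12n\delta$. ◀

**Second Phase.** We simulate $\mathcal B$ on the entire input in a separate array. When the second phase begins, both arrays have equally many empty cells. We match these cells in left-to-right order and copy the remaining decisions of $\mathcal B$.

By the triangle inequality, pairs of second-phase elements cost no more than the solution of $\mathcal B$. By Claim 14 and (1), pairs with one element from each phase cost at most $2(3r+hN)D^*=O(r\,c_{\rm opt})$.

By Lemma 15 and the switching rule, the first phase costs $O(\min\{\alpha\hat c,\,r\,c_{\rm opt}\})$. The second phase adds $O(r\,c_{\rm opt})$, and it occurs only if $r\,c_{\rm opt}<\alpha\hat c$. This proves Theorem 3.

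## 5 Online TSP with Predictions and Unknown Optimal Cost

To prove Theorem 4, we force gaps at many scales in succession. A consistent algorithm cannot afford to close the gaps left at earlier scales, so they accumulate.

Fix an $\alpha$-consistent, $r$-robust algorithm. An $r$-robust algorithm is also $r$-consistent, so assume $1\le\alpha\le r$. Let $k=\nu(s)+1$. If $k<48\alpha$, we are done. Otherwise, take a witness $(T,z)$ attaining $\nu(s)$ and set

$$q=\lceil24\alpha s/k\rceil,\qquad E=\lfloor n/(qk)\rfloor.$$

Note that $qk\le26\alpha s$. If $E=0$, then $r\ge\alpha\ge n/(26s)$, so assume $E\ge1$.

**The Points.** Let $(T_{E+1},z_{E+1})=(T,z)$, and write $R_i=d(z_i,T_i)$. For $i=E+1,\dots,2$, use self-similarity to choose a rescaled copy $(T_{i-1},z_{i-1})$ of the witness within distance $R_i/8$ of $z_i$. Then $R_{i-1}\le R_i/4$, and all of $T_1,\dots,T_{i-1}$ lie within $R_i/6$ of $z_i$. This has two consequences.

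- The earlier sets are at distance at least $5R_i/6$ from $T_i$. This exceeds ${\rm sep}(T_i)$, since $k\ge3$.
- Traversing shortest paths of $T_1,\dots,T_i$ in this order has length at most $\sum_{j\le i}(3+\frac18)R_j\le5R_i$.

**The Input.** Reserve $E$ consecutive segments of $qk$ indices at the start of the array. In segment $i$, reserve $q$ consecutive indices for each point of $T_i$, in path order. *Stage $i$* consists of at most $q$ rounds of $T_i$, and each element is predicted at its next reserved index.

Any prefix ending in stage $i$ extends to an input with $\hat c\le5R_i$. To see this, supply the missing elements of segments $1,\dots,i$, and use the last point of the path of $T_i$ for all remaining indices. The algorithm is not told $c_{\rm opt}$, so its behavior on the prefix does not depend on the extension. By consistency, the pairs completed on any such prefix have expected cost at most $5\alpha R_i$.

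On the other hand, $qk\cdot{\rm sep}(T_i)/4\ge6\alpha R_i$. By Lemma 6, the expected number of exposed points of $T_i$ is therefore at least $k/4$ after one of the first $q$ rounds. We end stage $i$ after the first such round. This rule depends only on expectations, so the input is oblivious.

**The Cost.** A point from an earlier stage stops being exposed during stage $i$ only if it gains a neighbor from $T_i$. This costs at least $5R_i/6$, so it happens to at most $6\alpha$ points in expectation. After stage $E$, the expected number of exposed points is thus at least $E(k/4-6\alpha)\ge Ek/8$.

Complete the input with copies of one point of $T_{E+1}$, predicted at the unused indices. The expected cost is at least $\frac{Ek}8\cdot\frac56R_{E+1}$, while $c_{\rm opt}\le5R_{E+1}$. Hence

$$r\ge\frac{Ek}{48}\ge E\alpha\ge\frac{\alpha n}{2qk}\ge\frac n{52s}.$$

This proves Theorem 4.

## 6 Closing Remarks

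The line and the uniform metric are extreme cases of one picture. Online TSP is hard when a short path with many well-separated points can lie far from another point.

Several questions remain. Is there a formula that gives $\rho$, or $\rho_{\rm rand}$, within a constant factor in every space? Can the factor $h$ in Theorem 3 be removed, and what is the tradeoff for sublogarithmic consistency? Finally, we have determined the tradeoff with unknown $c_{\rm opt}$ only for Cantor sets. The proof of Theorem 4 suggests that a general answer must also count the scales at which witnesses occur.

## A Aspect Ratio, Assouad Dimension and Cantor Sets

**Proof of Corollary 2.** If the aspect ratio is at most $\Delta$, every witness satisfies $(|T|-1){\rm sep}(T)\le d(z,T)\le\Delta\,{\rm sep}(T)$. So $\kappa\le\Delta$, and Theorem 1 gives the upper bound. In $\{0,\dots,\Delta\}$, the witness $T=\{0,\dots,\lfloor\Delta/2\rfloor\}$, $z=\Delta$ shows that $\nu(\Delta)\ge\lfloor\Delta/2\rfloor$. Hence $\Phi=\Omega(\Delta\log n/\log\Delta)$.

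For $M\subseteq\mathbb R$ and $s\ge1$, let $P(s)$ be the largest size of a subset with aspect ratio at most $s$. On the line, shortest path length equals diameter. So Lemma 9 with $U=S$ and the definition of $\pi$ give

$$P(s)/5\le1+\nu(s)\le1+\pi(s)\le P(s).\tag{2}$$

The Assouad dimension $\gamma$ is the infimum of all $a$ with $P(s)=O(s^a)$; see [8]. Covering a set by a coarser net shows that $P(ss')\le2P(s)P(s')$. By Fekete's lemma, $P(s)=s^{\gamma+o(1)}$. Therefore $\kappa=n^{\gamma/(1+\gamma)+o(1)}$, and Theorem 1 applies. ◀

**Proof of Corollary 5.** For every $\ell$, the set $C_\gamma$ is the union of $2^\ell$ copies of itself scaled by $\theta^\ell$, lying in intervals with disjoint interiors. In particular, it is self-similar.

The left ends of these copies show that $P(s)\ge s^\gamma/2$. Conversely, take a subset with aspect ratio at most $s$ and diameter in $(\theta^{a+1},\theta^a]$. It meets at most three copies of depth $a$, and it has at most one point in each copy of depth $a+1+\lceil\gamma\log s\rceil$. So $P(s)\le12s^\gamma$. By (2) and Theorem 1, all optimal ratios without predictions are $\Theta(n^{\gamma/(1+\gamma)})$.

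For known $c_{\rm opt}$, apply Theorem 3(2) with constant $h$, and Lemma 7 with $s$ a large multiple of $r^{1/\gamma}$. For $\gamma=1/2$, the choice $h=\lceil\log n\rceil$ and $\alpha=2h^2$ gives robustness $O(n^{1/3}+h\sqrt{n/\alpha})=O(\sqrt n)$.

For unknown $c_{\rm opt}$, the lower bound is Theorem 4 with $s$ a small multiple of $n/r$. It is trivial if this $s$ is below $1$.

The upper bound uses Olson's reduction [11]. Split the array into $\lceil n/m\rceil$ blocks of at most $m$ cells. Send each element to the block containing its predicted index, and run a $\varrho$-competitive algorithm in each block. The optimal costs of the blocks sum to at most $\hat c$, and the pairs across block boundaries cost at most $2\hat c$. The result is $(\varrho+2)$-consistent and $\lceil n/m\rceil(\varrho+1)$-robust. With $m=\lceil(n/r)^{1+\gamma}\rceil\le n$, Theorem 1 gives $\varrho=O((n/r)^\gamma)$, and the robustness is $O(r)$. ◀

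## B Randomization Helps on Three Points

▶ **Proposition 16.** *Let $M=\{0,1,\Delta\}\subseteq\mathbb R$ with $\Delta=\lceil\log^2n\rceil$. Then $\rho=\Omega(\log n/\log\log n)$ and $\rho_{\rm rand}=O(1)$.*

**Proof.** The witness $(\{0,1\},\Delta)$ gives $\nu(\Delta)\ge1$, so Lemma 8 yields the first bound.

For the second, store the first two distinct values at opposite ends of the array. This is optimal unless the third value appears, in which case $c_{\rm opt}=\Delta$. At that time, split the gap into three *lanes* of nearly equal size. From then on, $0$ and $1$ always use the leftmost empty cell of a lane, and $\Delta$ uses the rightmost. The cost is thus $O(\Delta)$ plus the number of adjacent $0$–$1$ pairs inside lanes.

Let $B=\lceil5000\ln n\rceil$. A *period* that starts with $m$ empty cells handles the next $\ell=\lfloor m/B\rfloor$ elements. It orders the two lanes with the most empty cells by a fair coin. The values $0$ and $\Delta$ go to the first lane, and $1$ goes to the second.

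We run periods as long as $m\ge2B$ and no lane has more than $0.45m$ empty cells. Under these conditions, both chosen lanes have room for $\ell$ elements. Afterwards, elements go to arbitrary lanes with room. There are $O(B\log n)$ periods, and each creates at most two $0$–$1$ pairs. It therefore suffices to show that we stop with $m\ge2B$ with probability $O(1/n)$.

Let $f$ be the share of the empty cells that lies in a fixed lane. If the lane receives $X$ elements in a period, then $f$ changes by $\xi=(f\ell-X)/(m-\ell)$. So $|\xi|\le\eta:=\ell/(m-\ell)\le2/B$. Put $\beta=B/100$.

If $1/3<f\le0.45$, the lane is one of the two chosen. Then $\mathbb E X=\ell/2$, because the input is oblivious, and

$$\mathbb E\,e^{\beta\xi}\le1-0.05\beta\eta+\beta^2\eta^2\le1.$$

If $f\le1/3$, then $e^{\beta(f+\xi-1/3)}\le2$. Hence the expectation of $e^{\beta(f-1/3)}$ starts at no more than $2$ and grows by at most $2$ per period. By Markov's inequality, the probability that some lane has $f>0.45$ when we stop is at most $3(2n+2)e^{-\beta/10}=O(1/n)$.

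The expected cost is therefore $O(\Delta+\log^2n)=O(c_{\rm opt})$. ◀
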